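# A barrier proof of the spectral detectability transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the detectability transition found by Nadakuditi and Newman for the stochastic block model. It covers sparse and dense networks in which the variance of a vertex degree grows faster than the logarithm of the size. The main step is to exclude spurious eigenvalues outside the semicircle. We do this by adding one vertex at a time and keeping the diagonal of an inverse matrix bounded, without counting walks. Deleting two vertices then yields both the outlying eigenvalues and the fraction of correctly classified vertices. For two groups we also prove that every method fails at or below the spectral threshold.

---

A network can contain communities that leave no outlying eigenvalue in its spectrum. Nadakuditi and Newman [1] calculated when this happens in the stochastic block model, and how accurately the leading eigenvector of the modularity matrix classifies vertices otherwise. From a comparison with the cavity calculation of Decelle *et al.* [2], they argued that the threshold cannot be improved. Their derivation is heuristic. In particular, it identifies the largest eigenvalue of the noise with the edge of the limiting spectral density, although a density cannot exclude a few stray eigenvalues.

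Rigorous treatments of such transitions combine a finite-rank reduction [3] with substantial estimates on the noise. The shortest route we know, taken for related ensembles by Geng *et al.* [4], uses a semicircle law, an isotropic law, and the norm bound of Latała, van Handel, and Youssef [5]. That bound rests on comparing high moments, walk by walk, with those of a smaller random matrix whose norm must be estimated in turn [6]. Other routes use nonbacktracking walks [7] or a local law [8]. Gaussian fluctuations of eigenvector entries have been treated separately, for instance by Chen and Kunisky [9].

In this paper we obtain all the noise estimates from the formula for the inverse of a block matrix, at real values of the spectral parameter. No theorem about random matrices is assumed. The probabilistic tools are one scalar martingale inequality and the central limit theorem.

Fix $q\ge2$ and divide $n$ vertices uniformly at random into $q$ equal groups. Join distinct vertices independently, with probability $p_{\rm in}=c_{\rm in}/n$ within a group and $p_{\rm out}=c_{\rm out}/n\le p_{\rm in}$ otherwise. Let $s^2$ be the variance of the degree of a vertex, and put

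$$
c=\frac{c_{\rm in}+(q-1)c_{\rm out}}q,\qquad \mu=\frac{c_{\rm in}-c_{\rm out}}q,\qquad \theta_n=\frac\mu s .
$$

We call the network sparse if $c=o(n)$, in which case $s^2\sim c$. The adjacency matrix is $A$ and the modularity matrix is $B=A-c\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,\dots,1)^T/\sqrt n$. Let $P$ project onto the vectors that are constant on each group and orthogonal to $\mathbf 1$. For $q=2$ we write $\sigma_i=\pm1$ for the group labels. Eigenvalues $\lambda_k$ are in decreasing order, and limits of random quantities are in probability.

**Theorem.** *Suppose that $s^2/\log n\to\infty$ and $\theta_n\to\theta\in[0,\infty]$. Set $F(t)=2$ for $t\le1$ and $F(t)=t+1/t$ for $t>1$. Set $\alpha=0$ for $\theta\le1$ and $\alpha=\sqrt{1-\theta^{-2}}$ for $\theta>1$.*

*(a) The eigenvalue distributions of $B/s$ and $A/s$ tend to the semicircle law on $[-2,2]$. Their smallest eigenvalues tend to $-2$, while $\lambda_q(B)/s$ and $\lambda_{q+1}(A)/s$ tend to $2$.*

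*(b) For $1\le k<q$, both $\lambda_k(B)/s$ and $\lambda_{k+1}(A)/s$ tend to $F(\theta)$. In a sparse network $\lambda_1(A)=c+1+o(1)$, and if also $\theta>1$, then $\lambda_k(B)$ and $\lambda_{k+1}(A)$ equal $\mu+(1+o(1))c/\mu$.*

*(c) If $q=2$ and $\theta\le1$, the fraction of vertices classified correctly by any method tends to $\frac12$.*

*(d) A unit eigenvector $v$ for $\lambda_k(B)$, $k<q$, satisfies $|Pv|^2\to\alpha^2$. If $q=2$, $\theta>1$, and $v$ is oriented so that $v\cdot\sigma\ge0$, the empirical distribution of the numbers $\sqrt n\,\sigma_iv_i$ tends to $N(\alpha,1-\alpha^2)$. The fraction of vertices classified correctly by the signs of $v$ tends to*

$$
\tfrac12\Bigl[1+\operatorname{erf}\sqrt{\tfrac{\alpha^2}{2(1-\alpha^2)}}\Bigr].\tag{1}
$$

Reference [1] asks only that the mean degree be large, but a logarithmic condition is needed: for $1\ll c\ll\log n$, vertices of high degree produce eigenvalues far outside the semicircle [10].

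Except when proving (c), we condition on the groups. Let $X=(A-\mathbb EA)/s$. With scalars standing for multiples of the identity,

$$
\frac{B+p_{\rm in}}s=X+\theta_nP,\qquad \frac{A+p_{\rm in}}s=X+\theta_nP+\frac cs\mathbf 1\mathbf 1^T.\tag{2}
$$

The matrix $X$ has zero diagonal and independent centered entries above it. Put $S_{ij}=\mathbb EX_{ij}^2$ and $\delta=\max(1/s,1/\log n)$. For large $n$,

$$
\sum_jS_{ij}=1,\qquad S_{ij}\le\frac{2q}n,\qquad |X_{ij}|\le\delta,\qquad \delta^2\log n\to0.\tag{3}
$$

The second relation holds because each off-diagonal value of $S$ occurs at least $n/q-1$ times in its row.

Our first and main task is to deduce from (3) that

$$
\|X\|\le2+o(1).\tag{4}
$$

We use a moving barrier, an idea of Batson, Spielman, and Srivastava [11] that has been developed for sample covariance matrices [12] and matrix concentration [13]. Cancelling the drift of a resolvent by moving its argument also underlies the method of characteristics [14]. Here the quantities we control are the individual diagonal entries of the inverse. Adding a vertex raises them, and advancing the barrier by the variances of the new matrix elements lowers them by the same amount on average. The barrier starts near 1 and advances by a row sum of $S$, which explains the constant 2.

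Fix $0<\epsilon<1$ and put $\gamma=1+\epsilon$. Let $X_k$ be the upper left $k\times k$ corner of $X$, and define

$$
y_k=(X_{1,k+1},\dots,X_{k,k+1})^T,\qquad V_k=\mathbb E\,y_ky_k^T,\qquad M_k=\gamma\,\mathbb E[X_k^2]-X_k,
$$

with $y_n=0$. Both $V_k$ and $\mathbb E[X_k^2]$ are diagonal. Starting from $t_0=1+2\epsilon$, let $t_k$ be the least $t\ge t_{k-1}$ for which $t+M_k+\gamma V_k\succeq n^{-2/3}$, and set

$$
G_k=(t_k+M_k+\gamma V_k)^{-1}.
$$

Thus $G_k$ depends only on $X_k$ and is positive definite. Its norm is at most $n^{2/3}$, with equality whenever $t_k>t_{k-1}$. Since $M_n=\gamma-X$, we have $\lambda_1(X)\le\gamma+t_n$, so it is enough to show that $t_k$ hardly moves.

Adding a vertex produces the matrix

$$
N=t_k+M_{k+1}=\begin{pmatrix}G_k^{-1}&-y_k\\-y_k^T&t_k+\gamma\operatorname{Tr}V_k\end{pmatrix},
$$

whose Schur complement is $\pi_k=t_k+\gamma\operatorname{Tr}V_k-y_k^TG_ky_k$. Suppose that $\pi_k\ge1$. Then $N\succ0$ and

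$$
N^{-1}=(G_k\oplus0)+g_kg_k^T/\pi_k,\qquad g_k=\binom{G_ky_k}{1}.
$$

Write $G=G_{k+1}=(N+D)^{-1}$, where $D=t_{k+1}-t_k+\gamma V_{k+1}$. The identity $N^{-1}=G+GDG+GDN^{-1}DG$ gives

$$
G_{k+1}+\gamma G_{k+1}V_{k+1}G_{k+1}+(t_{k+1}-t_k)G_{k+1}^2\preceq(G_k\oplus0)+g_kg_k^T.\tag{5}
$$

This includes $k=0$, where $G_0$ is empty and $\pi_0=t_0$.

To sum (5) we use a standard martingale bound [15]. Let $\xi_l$ be adapted variables with $|\xi_l|\le b$, let $\mathbb E'$ denote expectation given the past, and let $h>0$. Except with probability $n^{-3}$,

$$
\sum_{l\le r}\xi_l\le\frac{3\log n}h+\sum_{l\le r}\bigl(\mathbb E'\xi_l+he^{hb}\,\mathbb E'\xi_l^2\bigr)\quad\text{for all }r.\tag{6}
$$

Indeed, $e^x\le1+x+x^2e^{|x|}$ shows that the exponential of $h$ times the difference of the two sums is a supermartingale, and (6) is its maximal inequality.

Call $k$ *good* if every diagonal entry of $G_k$ is at most $\gamma$. We claim that for large $n$, with probability at least $1-4/n$, the following all hold:

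$$
\Bigl|\sum_{l\le r}(G_k)_{jl}(y_k)_l\Bigr|\le31\delta\qquad(k\text{ good};\ j,r\le k),\tag{7}
$$

$$
y_k^TG_ky_k\le\gamma\operatorname{Tr}V_k+2\epsilon\qquad(k\text{ good}),\tag{8}
$$

$$
\sum_{k=j}^{r-1}\min\{(G_ky_k)_j^2,(31\delta)^2\}\le\epsilon+\gamma\sum_{k=j}^{r-1}(G_kV_kG_k)_{jj}\qquad(j\le r\le n).\tag{9}
$$

For (7), condition on $X_k$ with $k$ good, and drop the subscript $k$. Positivity gives $|G_{jl}|\le2$ and $(G^2)_{jj}\le\|G\|G_{jj}\le2n^{2/3}$. The summands are therefore centered, bounded by $2\delta$, and of total variance at most $4qn^{-1/3}$. Apply (6) to both signs with $h=(\log n)/(10\delta)$. Since $\delta\ge1/\log n$, its right side is at most $30\delta+O(n^{1/5-1/3}\log^2n)\le31\delta$.

For (8), under the same conditioning, write

$$
y^TGy=\sum_jy_j\Bigl(G_{jj}y_j+2\sum_{l<j}G_{jl}y_l\Bigr).
$$

Replace each inner sum by zero if its modulus exceeds $31\delta$. This changes nothing when (7) holds. The $j$th term now has modulus at most $64\delta|y_j|\le64\delta^2$ and conditional mean $G_{jj}V_{jj}\le\gamma V_{jj}$. The conditional second moments sum to $O(\delta^2)$. Apply (6) with $h=3\epsilon^{-1}\log n$, noting that $h\delta^2\to0$.

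For (9), fix $j$ and apply (6) to the sequence indexed by $k$, with the same $h$. Its terms satisfy $\mathbb E'\xi_k\le(G_kV_kG_k)_{jj}$ and $\mathbb E'\xi_k^2\le(31\delta)^2\,\mathbb E'\xi_k$. We have used (6) at most $2n^2+2n$ times, so the claim follows.

The rest is deterministic. Assume (7)–(9), and suppose that $1,\dots,r-1$ are good. By (8), $\pi_k\ge1$ for all $k<r$. By (7), each minimum in (9) equals its first argument. For $j\le r$, sum the $(j,j)$ entry of (5) over $k=j-1,\dots,r-1$. This gives

$$
(G_r)_{jj}+\sum_{k=j}^r(t_k-t_{k-1})(G_k^2)_{jj}\le1+\sum_{k=j}^{r-1}\bigl[(G_ky_k)_j^2-\gamma(G_kV_kG_k)_{jj}\bigr]\le\gamma.\tag{10}
$$

Hence $r$ is good, and by induction (10) holds for every $r$. Take $r=n$ and sum over $j$. Since $\operatorname{Tr}G_k^2\ge n^{4/3}$ whenever $t_k>t_{k-1}$,

$$
n^{4/3}(t_n-t_0)\le\sum_k(t_k-t_{k-1})\operatorname{Tr}G_k^2\le\gamma n.
$$

Thus $\lambda_1(X)\le2+3\epsilon+2n^{-1/3}$. The same argument applies to $-X$, and (4) is proved.

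We can now find the spectral density of $X$ by the classical Schur complement argument [16], without leaving the real axis. Fix $z>2$. The Stieltjes transform of the semicircle law is

$$
m=m(z)=\tfrac12\bigl(z-\sqrt{z^2-4}\bigr),\qquad\text{so that}\quad z-m=1/m,\quad 0<m<1.
$$

Let $\Omega$ be the event $\|X\|\le1+z/2$, whose probability tends to one. Put $R=(z-X)^{-1}$ on $\Omega$ and $R=0$ otherwise. Define resolvents of principal submatrices by the same rule, each cut off according to its own norm. All these resolvents have norm at most $2/(z-2)$. Below, $C$ denotes constants depending only on $z$ and $q$.

Delete a set $T$ of one or two vertices, and let $R'$ be the resolvent of what remains, padded with zeros. Write $x_i$ for the $i$th column of $X$. On $\Omega$, block inversion gives

$$
(R_{TT})^{-1}=z-\bigl(X_{ij}+x_i^TR'x_j\bigr)_{i,j\in T},\qquad R=R'+YR_{TT}Y^T,\tag{11}
$$

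where $Y$ has columns $e_i+R'x_i$ for $i\in T$, and $\|Y\|\le C$.

Given $R'$, the form $x_i^TR'x_j$ has mean $\sum_lS_{il}R'_{ll}$ if $i=j$, and mean zero otherwise. Its variance is at most $\delta^2\|R'\|^2+2(2q/n)^2\operatorname{Tr}R'^2=o(1)$. Also, $R-R'$ has bounded rank and norm, so $\sum_l|R_{ll}-R'_{ll}|\le C$. Consequently, on $\Omega$,

$$
(R_{TT})^{-1}=\operatorname{diag}\Bigl(z-\sum_lS_{il}R_{ll}\Bigr)_{i\in T}+o(1),\tag{12}
$$

with an error that vanishes in mean square, uniformly in $T$.

For $z\ge4$ we have $|R_{ii}|\le1$, and hence $|R_{ii}-m|\le m|1/m-1/R_{ii}|$ on $\Omega$. Taking $T=\{i\}$ in (12) gives

$$
\max_i\mathbb E|R_{ii}-m|\le m\max_i\mathbb E|R_{ii}-m|+o(1).
$$

Therefore $n^{-1}\operatorname{Tr}R\to m$ for $z\ge4$. The functions $(z-x)^{-1}$ with $z\ge4$ span a dense subspace of $C[-3,3]$, so $X$ obeys the semicircle law. By (4), any fixed number of its extreme eigenvalues tend to $\pm2$. The perturbations in (2) are positive semidefinite, of ranks at most $q-1$ and $q$, so interlacing proves (a).

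The same deletion formula tells us how $R$ acts on the community vectors. Suppose for now that $\theta<\infty$. The two off-diagonal values of $S$ differ by at most $(p_{\rm in}-p_{\rm out})/s^2=q\theta_n/(ns)$, so $nS_{ij}\to1$ uniformly for $i\ne j$. The semicircle law and (4) give $n^{-1}\operatorname{Tr}R\to m$ for every $z>2$. Hence (12) yields $R_{TT}\to m$.

Let $u$ be a deterministic unit vector that is constant on each group. Put

$$
f=\sqrt n\,u,\qquad w=Rf,\qquad w'=R'f,\qquad \tau=|w|/\sqrt n.
$$

Then $|f_i|\le\sqrt q$ and $\tau\le C$. On $\Omega$, Eq. (11) gives

$$
w_T=R_{TT}\,(f_i+x_i^Tw')_{i\in T},\qquad w-w'=Yw_T.\tag{13}
$$

We first bound fourth moments. Let $K$ be the largest value of $\mathbb Ew_i^4$ over all coordinates and all principal submatrices in place of $X$. By independence,

$$
\mathbb E(x_i^Tw')^4\le3\,\mathbb E\Bigl(\sum_lS_{il}w_l'^2\Bigr)^2+\delta^2\sum_lS_{il}\,\mathbb Ew_l'^4\le C+\delta^2K.
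$$

This estimate and (13) hold for submatrices too. Taking $T=\{i\}$ gives $K\le C(1+\delta^2K)$. Since $K$ is finite and $\delta\to0$, we conclude that $K=O(1)$.

Now take $T=\{i,j\}$. By (13),

$$
w_i-mf_i=m\,x_i^Tw'+o(1),\qquad |w'|/\sqrt n=\tau+o(1),
$$

and likewise for $j$. Given $R'$, the sums $x_i^Tw'$ and $x_j^Tw'$ are independent. Each has independent centered terms and variance $|w'|^2/n+o(1)$. The third absolute moments of the terms of $x_i^Tw'$ sum to at most $\delta\sum_lS_{il}|w'_l|^3$, which has mean $O(\delta)$.

Let $\phi$ be smooth with compact support, let $\zeta$ be an independent standard Gaussian, and set

$$
\Delta_i=\phi(w_i-mf_i)-\mathbb E_\zeta\,\phi(m\tau\zeta).
$$

In the central limit theorem for such a test function, the error is bounded by a constant times the sum of third absolute moments. Therefore

$$
\Delta_i=\phi(mx_i^Tw')-\mathbb E[\phi(mx_i^Tw')\mid R']+o(1).
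$$

Conditional independence and boundedness give $\mathbb E\Delta_i\Delta_j\to0$, uniformly for $i\ne j$. Thus, for any bounded deterministic weights $a_i$,

$$
\frac1n\sum_ia_i\bigl[\phi(w_i-mf_i)-\mathbb E_\zeta\,\phi(m\tau\zeta)\bigr]\to0.\tag{14}
$$

By truncation and the fourth moment bound, (14) also holds for $\phi(x)=x$ and $\phi(x)=x^2$. The first choice, with $a_i=f_i$, gives $u^TRu\to m$. The second, with $a_i=1$, then gives $\tau^2-m^2=m^2\tau^2+o(1)$. Let the $q$ columns of $U$ be an orthonormal basis of the vectors constant on each group. Using polarization, we have shown that

$$
U^TRU\to m,\qquad \tau^2\to\frac{m^2}{1-m^2}.\tag{15}
$$

The outlying eigenvalues follow by the usual finite-rank reduction [3]. Each matrix in (2) has the form $W=X+U\Lambda U^T$, where $\Lambda$ has eigenvalues $\ell_1\ge\dots\ge\ell_q\ge0$. On $\Omega$, the matrix $W-z$ is congruent to $R^{1/2}U\Lambda U^TR^{1/2}-1$. For $k\le q$ it follows that

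$$
\lambda_k(W)>z\iff\lambda_k(\Lambda^{1/2}U^TRU\Lambda^{1/2})>1.\tag{16}
$$

The eigenvalue on the right lies between $\ell_k$ times the smallest and $\ell_k$ times the largest eigenvalue of $U^TRU$. By (15) it equals $\ell_k(m(z)+o(1))$. The function $m$ decreases from 1 to 0 on $(2,\infty)$, with $m(t+1/t)=1/t$ for $t>1$. Also $\lambda_k(W)\ge\lambda_k(X)\to2$. Hence

$$
\ell_k\to t\quad\Longrightarrow\quad\lambda_k(W)\to F(t).\tag{17}
$$

This proves the first assertion of (b) for finite $\theta$. For $\theta=\infty$ it follows from $|\lambda_k(W)-\ell_k|\le\|X\|$.

For the finer assertions of (b), suppose that the network is sparse and allow any $\theta$. Equation (17) covers the outliers for which $\ell_k$ stays bounded, so consider $t=\ell_k\to\infty$. Note that $t\le c/s=o(\sqrt n)$. For $u$ as above, $u^TXu$ and $u^TX^2u$ have means 0 and 1. Their variances are $O(1/n)$, by (3) and because products over different pairs of distinct edges are uncorrelated. At $z=t+a/t$, with $a$ fixed, the geometric series for $R$ and polarization therefore give

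$$
t\,U^TRU=\frac tz\bigl[1+z^{-2}+o(z^{-2})\bigr]=1+\frac{1-a+o(1)}{t^2}.
$$

Applying (16) with $a$ on either side of 1 yields $\lambda_k(W)=t+(1+o(1))/t$. Multiply by $s$, and use $s^2\sim c$, $p_{\rm in}\to0$, and $c/\mu\ge1$. This completes (b).

The community eigenvalues thus leave the band at $\theta=1$. For sparse networks this is the threshold of Ref. [1],

$$
c_{\rm in}-c_{\rm out}=\sqrt{q\,[c_{\rm in}+(q-1)c_{\rm out}]}.
$$

For dense networks the right side acquires a factor $\sqrt{1-c/n}$.

We next show that for two groups no other method does better. At bounded degree this is a theorem of Mossel, Neeman, and Sly [17]. We use the second moment of the likelihood ratio, as in Refs. [17,18], restricted to large overlaps so as to include $\theta=1$.

Let $q=2$ and $\theta\le1$, and let $Q$ be the law of the random graph with uniform edge probability $p=c/n$. Relative to $Q$, the block model with labels $\sigma$ has likelihood

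$$
L_\sigma=\prod_{i<j}\Bigl[1+\frac{\mu\,\sigma_i\sigma_j(A_{ij}-p)}{np(1-p)}\Bigr].
$$

Put $\kappa=\mu^2/[np(1-p)]$. Concavity gives $s^2\le np(1-p)$, so $\kappa\le1+o(1)$. For two labelings with overlap $\rho=\sigma\cdot\sigma'/n$,

$$
\mathbb E_QL_\sigma L_{\sigma'}=\prod_{i<j}\Bigl(1+\frac\kappa n\sigma_i\sigma_j\sigma'_i\sigma'_j\Bigr)\le e^{\kappa n\rho^2/2}.
$$

At least a fraction $1/(n+1)$ of all sign vectors are balanced. For independent uniform balanced labelings, the entropy bound on binomial coefficients therefore shows that each value of $\rho$ has probability at most $(n+1)e^{-n(\rho^2/2+\rho^4/12)}$.

Let $L$ be the average of $L_\sigma$ over balanced $\sigma$. Let $\Pi$ be the probability, given $A$, that two independent samples from the posterior have $|\rho|>\epsilon$. Then

$$
\bigl(\mathbb E\sqrt\Pi\bigr)^2=\bigl(\mathbb E_QL\sqrt\Pi\bigr)^2\le\mathbb E_QL^2\Pi
=\mathbb E_{\sigma,\sigma'}\bigl[1_{|\rho|>\epsilon}\,\mathbb E_QL_\sigma L_{\sigma'}\bigr]\le(n+1)^2e^{o(n)-n\epsilon^4/12}.
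$$

The right side vanishes for every $\epsilon>0$, so the posterior mean of $\rho^2$ tends to zero. That mean equals $\operatorname{Tr}\Gamma^2/n^2$, where $\Gamma=\mathbb E[\sigma\sigma^T\mid A]$. Any estimate $\hat\sigma\in\{\pm1\}^n$ computed from $A$, possibly with independent randomness, now satisfies

$$
\mathbb E\bigl[(\hat\sigma\cdot\sigma/n)^2\mid A\bigr]\le\|\Gamma\|/n\le\bigl(\operatorname{Tr}\Gamma^2/n^2\bigr)^{1/2}\to0.
$$

This proves (c), even if the names of the groups may be exchanged.

It remains to find the accuracy of the spectral method. Let $v$ be as in (d). Its overlap follows by differentiating the eigenvalue, a standard device used for example in Ref. [19]. For each fixed $t\ge0$,

$$
\lambda_1(X+tP)\ge v^T(X+tP)v=\lambda_k(X+\theta_nP)+(t-\theta_n)|Pv|^2.
$$

For finite $\theta$, Eq. (17) gives $F(t)-F(\theta)\ge(t-\theta)|Pv|^2-o(1)$. Letting $t$ approach $\theta$ from both sides, or from above if $\theta=0$, shows that $|Pv|^2\to F'(\theta)=\alpha^2$.

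For $\theta=\infty$ we have $\theta_n|Pv|^2\ge\theta_n-2\|X\|$, so $|Pv|\to1$. When $q=2$ this means that $|v-\sigma/\sqrt n|\to0$, which proves (d) in this case, with (1) read as 1.

Finally, let $q=2$ and $1<\theta<\infty$. Take $f=\sigma$ and $z=\theta+1/\theta$, so that $m=1/\theta$ and $\tau\to m/\alpha$. Let $\lambda=\lambda_1(X+\theta_nP)$. With probability tending to one, $\lambda>\|X\|$, and the eigenvalue equation makes $v$ a positive multiple of $(\lambda-X)^{-1}\sigma$. Since $\lambda\to z$, Eq. (4) gives $\|(\lambda-X)^{-1}-R\|\to0$. Hence

$$
\frac1n\sum_i\bigl(\sqrt n\,v_i-w_i/\tau\bigr)^2\to0.
$$

Apply (14) with $a_i$ the indicator of either group. It shows that the empirical distribution of $\sigma_iw_i/\tau$, and therefore that of $\sqrt n\,\sigma_iv_i$, tends to the law of $\alpha+m\zeta$. As $m^2=1-\alpha^2$, this law is $N(\alpha,1-\alpha^2)$. It has no atom at zero, and its mass on the positive axis is (1). The theorem is proved.

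Two questions lie outside this argument. We have not treated degrees comparable to $\log n$, where the presence of noise outliers depends on the constant of proportionality [20]. We have also proved optimality only for two groups, the case worked out in Ref. [1]. With sufficiently many groups, exponential-time methods succeed below the spectral threshold [18]. The restriction to polynomial-time methods noted in Ref. [1] is a conjecture taken from Ref. [2], and we make no claim about it.

---

[1] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. Lett. **108**, 188701 (2012); arXiv:1205.1813.

[2] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, Phys. Rev. Lett. **107**, 065701 (2011).

[3] M. Capitaine, C. Donati-Martin, and D. Féral, Ann. Probab. **37**, 1 (2009); F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

[4] R. Geng, Z. He, D.-Z. Liu, and G. Zou, arXiv:2610.24796.

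[5] R. Latała, R. van Handel, and P. Youssef, Invent. Math. **214**, 1031 (2018), Theorem 4.8.

[6] A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016).

[7] F. Benaych-Georges, C. Bordenave, and A. Knowles, Ann. Inst. H. Poincaré Probab. Statist. **56**, 2141 (2020).

[8] I. Dumitriu, JD Flynn, and Z. Wang, arXiv:2603.04832.

[9] S. Chen and D. Kunisky, arXiv:2512.11785.

[10] F. Benaych-Georges, C. Bordenave, and A. Knowles, Ann. Probab. **47**, 1653 (2019).

[11] J. Batson, D. A. Spielman, and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

[12] N. Srivastava and R. Vershynin, Ann. Probab. **41**, 3081 (2013); D. Chafaï and K. Tikhomirov, Probab. Theory Relat. Fields **170**, 847 (2018). See also *Sharp tail bounds for the extreme singular values of sub-Gaussian matrices*, arXiv:2612.40048.

[13] R. Wang, L. C. Lau, and H. Zhou, arXiv:2601.08111.

[14] P. von Soosten and S. Warzel, arXiv:1906.10677.

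[15] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[16] See, for example, F. Benaych-Georges and A. Knowles, arXiv:1601.04055.

[17] E. Mossel, J. Neeman, and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015).

[18] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, in *Proceedings of the 29th Conference on Learning Theory* (2016).

[19] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, *Matrix concentration inequalities and free probability II*, arXiv:2406.11453.

[20] K. Tikhomirov and P. Youssef, arXiv:1904.07985.
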